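\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ee}{\mathbf e}
\newcommand{\MM}{\mathbf M}

\title{A small-gain proof of transverse stability for synchronization in memristive neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Babaeian and Yamakou on the linearized synchronization error of two coupled 5D memristive Hindmarsh--Rose neurons. It assumes a bounded reference trajectory, five parameter inequalities, and memristive switching confined to four ``dissipative'' cases; the relaxation rates and the coupling are positive. We prove that the zero error is asymptotically stable, among the solutions obeying the switching hypothesis, by applying one scalar estimate to each error component. The proof needs no Lyapunov function, no case-by-case estimates, and no Barbalat lemma, and it replaces the five inequalities by a single weaker one. An explicit example shows that convergence cannot be asserted for arbitrary initial errors, and we give an exact criterion for it. We also recover the companion practical-stability bound, without its switching hypothesis, when the second memristor state is taken to be the first plus the error.
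\end{abstract}

\noindent\textit{Keywords:} memristive neurons, synchronization, transverse stability, small-gain method

\section{Introduction}\label{sec:intro}

Two identical oscillators are completely synchronized when the difference between their states dies out, even though each may continue to move chaotically~\cite{fujisaka,pecora}. In neurons joined by a gap junction, the coupling damps only the difference between the membrane potentials. A stability proof must therefore show that this damping outweighs the feedback returned by the other variables.

For the Hindmarsh--Rose (HR) neuron~\cite{hindmarsh}, this is usually done with a Lyapunov function. Building on the passivity approach of Pogromsky~\cite{pogromsky}, Steur, Tyukin, and Nijmeijer~\cite{steur} deduced synchronization at strong coupling from semi-passivity and the stability of the internal variables. Memristive variants were treated by Yamakou~\cite{yamakou} and You~\cite{you}.

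More recently, Babaeian and Yamakou~\cite{BY} considered a 5D HR neuron with a magnetic flux variable and a switchable memristor~\cite{zhang}. Their main stability result, \cite[Theorem~3.3]{BY}, asserts that the zero solution of the linearized error system is asymptotically stable if a diagonal matrix $\MM$ is positive definite and the switching stays in four of eight possible cases. Their argument estimates a quadratic Lyapunov function through two eight-case tables and Young's inequalities. It then passes through a Rayleigh bound, square integrability, uniform continuity, and Barbalat's lemma. Mustafi\'c and Yamakou~\cite{MY} used a similar Lyapunov--Barbalat scheme for a controlled drive--response pair. We know of no other proof of the theorem in~\cite{BY}.

A different tradition, the small-gain method, compares the sizes of signals around a feedback loop. It goes back to Zames~\cite{zames} and was extended to input-to-state stable systems and networks in~\cite{JTP,DRW}. The device of running one estimate twice, with suprema and then with upper limits, also belongs to this theory; see Teel~\cite{teel}. We borrow these ideas, but use no theorem from these works.

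Our proof rests on two observations. First, each of the five error equations is a damped scalar equation, and all feedback passes through the voltage error, so a single substitution closes the estimate. Second, under the switching hypothesis the memristive term vanishes identically near the fixed point, because a continuous memristor state cannot jump from one saturated branch to the other.

The second observation also repairs a step of~\cite{BY}, where the memristive term is estimated with the wrong sign in three of the four cases. The assertion of asymptotic stability survives, and we prove it under weaker parameter conditions. However, if the final clause of \cite[Theorem~3.3]{BY} is read as convergence of \emph{every} solution obeying the switching hypothesis, however far from zero it starts, then that clause is false. We give a counterexample and a necessary and sufficient condition in its place.

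Section~\ref{sec:model} recalls the model and its error dynamics. Section~\ref{sec:sync} contains the stability theorems and their proofs. Section~\ref{sec:examples} shows that the restrictions in them are needed, and Section~\ref{sec:summary} concludes.

\section{Mathematical model and error dynamics}\label{sec:model}

Let $\sat u=\frac12(|u+1|-|u-1|)$, which equals $u$ for $|u|\le1$ and the sign of $u$ otherwise. The two identical neurons of~\cite{BY} obey, for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
\dot x_i&=y_i-ax_i^3+bx_i^2+k(h+fu_i^2)x_i+\rho\phi_ix_i+I+g_e(x_j-x_i),\\
\dot y_i&=c-dx_i^2-y_i,\\
\dot z_i&=r\,[s(x_i+x_r)-z_i],\\
\dot u_i&=-u_i+2m\sat u_i+x_i,\\
\dot\phi_i&=x_i-q\phi_i.
\end{aligned}
\right.
\end{equation}
The variables are the membrane potential $x_i$, the recovery and adaptation variables $y_i,z_i$, the memristor state $u_i$, and the flux $\phi_i$. Throughout, $m\in[0,1]$, the rates $r,q$ and the coupling $g_e$ are positive, and the other parameters are arbitrary real numbers. These signs are implicit in~\cite{BY}, whose Eq.~(10) identifies $r,q,g_e$ with their absolute values.

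Along a reference trajectory of Eq.~\eqref{eq:model}, the linearized system for the error $\ee=(e_x,e_y,e_z,e_u,e_\phi)^{\mathsf T}$ is
\begin{equation}\label{eq:error}
\left\{
\begin{aligned}
\dot e_x&=Ne_x+e_y+2kfx_1u_1e_u+\rho x_1e_\phi,\\
\dot e_y&=-e_y-2dx_1e_x,\\
\dot e_z&=-re_z+rse_x,\\
\dot e_u&=-e_u+e_x+w,\\
\dot e_\phi&=-qe_\phi+e_x,
\end{aligned}
\right.
\end{equation}
where
\[
N=-3ax_1^2+2bx_1+k(h+fu_1^2)+\rho\phi_1-2g_e,\qquad w=2m(\sat u_2-\sat u_1).
\]
In \cite[Eq.~(6)]{BY} the fourth equation is expanded into eight cases. The four called dissipative there are
\begin{equation}\label{eq:cases}
\begin{array}{lll}
\text{Case 2:}& u_1\ge1,\ u_2\le-1, & w=-4m,\\
\text{Case 3:}& |u_1|<1,\ u_2\ge1, & w=-2m(u_1-1),\\
\text{Case 5:}& |u_1|<1,\ u_2\le-1, & w=-2m(u_1+1),\\
\text{Case 8:}& u_1,u_2\ge1\ \text{ or }\ u_1,u_2\le-1,\quad & w=0.
\end{array}
\end{equation}

After linearization, the symbol $u_2$ can be understood in two ways, and both occur in~\cite{BY}:
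\begin{itemize}
\item[(A)] $u_2=u_1+e_u$, as in the derivation of the eight cases;
\item[(B)] $u_2$ is a prescribed signal, taken from the second neuron in Eq.~\eqref{eq:model}, as in the simulations.
\end{itemize}
Under (A), Eq.~\eqref{eq:error} agrees with the system of~\cite{BY} in all eight cases. In the four cases of Eq.~\eqref{eq:cases} it agrees under either convention, and our main theorem covers both. The right-hand side is continuous, and globally Lipschitz in $\ee$ when the reference trajectory is bounded. Solutions are then unique and exist for all $t\ge0$.

\begin{definition}[Admissible solution]
A solution of Eq.~\eqref{eq:error} is \emph{admissible} if it satisfies the switching hypothesis of \cite[Theorem~3.3]{BY}, that is, if $(u_1(t),u_2(t))$ lies in one of the cases of Eq.~\eqref{eq:cases} for every $t\ge0$. In particular, $|u_2(t)|\ge1$ for every $t\ge0$.
\end{definition}

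\section{Synchronization: A small-gain approach}\label{sec:sync}

As in~\cite{BY}, we consider a reference trajectory with
\begin{equation}\label{eq:J}
|x_1(t)|,\ |u_1(t)|,\ |\phi_1(t)|\le J,\qquad t\ge0.
\end{equation}
We abbreviate
\[
D=|d|J,\qquad P=|kf|J^2,\qquad R=|\rho|J,\qquad L=2g_e-3|a|J^2-2|b|J-|kh|-P-R,
\]
so that $N(t)\le-L$. In this notation, the matrix of \cite[Eq.~(18)]{BY} is
\begin{equation}\label{eq:M}
\MM=\diag\Big(L-D-P-\tfrac{R+r|s|+3}{2},\ \ \tfrac12-D,\ \ r-\tfrac{r|s|}{2},\ \ \tfrac12-P,\ \ q-\tfrac{1+R}{2}\Big).
\end{equation}

\subsection{Asymptotic stability of the linearized error}

\begin{theorem}[Asymptotic stability under dissipative switching]\label{thm:main}
Assume Eq.~\eqref{eq:J}, and assume that $\MM\succ0$ or, more generally, that
\begin{equation}\label{eq:gain}
\Delta:=L-2D-2P-R/q>0.
\end{equation}
Let $\ee\equiv0$ be a fixed point of Eq.~\eqref{eq:error} along which the switching hypothesis holds. Then it is asymptotically stable among admissible solutions. More precisely, there is a constant $K$, depending only on the parameters and $J$, such that
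\[
\sup_{t\ge0}\|\ee(t)\|\le K\|\ee(0)\|\qquad\text{and}\qquad\lim_{t\to\infty}\|\ee(t)\|=0
\]
for every admissible solution with $|e_u(0)|<2$ under \textup{(A)}, and for every solution under \textup{(B)}.
\end{theorem}

The only analytic tool is the following.

\begin{lemma}[Damped scalar equation]\label{lem:scalar}
Let $\dot v=-\kappa(t)v+p(t)$ on $[0,\infty)$, with $\kappa,p$ continuous and $\kappa\ge\kappa_0>0$. Then, for every $T\ge0$,
\[
\max_{[0,T]}|v|\le|v(0)|+\frac1{\kappa_0}\max_{[0,T]}|p|,
\qquad
\limsup_{t\to\infty}|v|\le\frac1{\kappa_0}\limsup_{t\to\infty}|p|.
\]
\end{lemma}

\begin{proof}
Variation of constants gives $|v(t)|\le e^{-\kappa_0(t-t_0)}|v(t_0)|+\kappa_0^{-1}\max_{[t_0,t]}|p|$ for $t\ge t_0$. For the first bound take $t_0=0$. For the second let $t\to\infty$ and then $t_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\MM\succ0$, then $D,P<\frac12$ and $R/q\le\frac{2R}{1+R}\le\frac{1+R}2$. Together with the first entry of $\MM$, this gives
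\[
2D+2P+R/q<\big(D+\tfrac12\big)+\big(P+\tfrac12\big)+\tfrac{1+R}{2}<L.
\]
So Eq.~\eqref{eq:gain} holds in either case, and in particular $L>0$.

Take any solution of Eq.~\eqref{eq:error}, and write $[v]=\max_{[0,T]}|v|$ and $\eta=\|\ee(0)\|$. Lemma~\ref{lem:scalar}, applied to each of the five equations, yields
\begin{equation}\label{eq:five}
\begin{gathered}
L[e_x]\le L\eta+[e_y]+2P[e_u]+R[e_\phi],\\
[e_y]\le\eta+2D[e_x],\qquad [e_z]\le\eta+|s|\,[e_x],\\
[e_u]\le\eta+[e_x]+[w],\qquad [e_\phi]\le\eta+[e_x]/q.
\end{gathered}
\end{equation}
Substituting the other bounds into the first, we get
\[
\Delta\,[e_x]\le(L+1+2P+R)\,\eta+2P\,[w].
\]
Hence the five quantities $[e_x],\dots,[e_\phi]$ sum to at most $K(\eta+[w])$, where $K$ depends only on the parameters and $J$. Since $|w|\le4m$ and $T$ is arbitrary, $\ee$ is bounded. By the second half of the lemma, Eq.~\eqref{eq:five} also holds with $[v]=\limsup_{t\to\infty}|v|$ and $\eta=0$. All its terms are finite, so the same substitution applies. Thus
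\begin{equation}\label{eq:iss}
\sup_{t\ge0}\|\ee\|\le K\Big(\|\ee(0)\|+\sup_{t\ge0}|w|\Big),
\qquad
\limsup_{t\to\infty}\|\ee\|\le K\limsup_{t\to\infty}|w|.
\end{equation}

It remains to see that $w\equiv0$ for the solutions in the theorem. Under (B), $w$ does not depend on the solution, and it vanishes because $\ee\equiv0$ solves the fourth equation. Under (A), admissibility of the zero solution gives $|u_1|\ge1$ for all time, and admissibility of $\ee$ gives $|u_2|\ge1$. By continuity, neither $u_1$ nor $u_2$ changes sign. Their signs agree because $|u_2(0)-u_1(0)|<2$, so $\sat u_2\equiv\sat u_1$.
\end{proof}

\begin{remark}[The hypothesis on the fixed point]
Requiring $\ee\equiv0$ to be an admissible solution loses nothing of the stability assertion in~\cite{BY}. Under (B), it only says that the switching hypothesis holds and that zero is a fixed point. Under (A), it can fail only if $|u_1(t_0)|<1$ for some $t_0$. By continuous dependence, every solution starting near zero then has $|u_2(t_0)|<1$, so none of them satisfies the switching hypothesis.

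If $\inf_t|u_1(t)|>1$ under (A), the stability is of the ordinary, unrestricted kind. Indeed, when $K\|\ee(0)\|<\inf_t|u_1(t)|-1$, the solution of the system with $w$ set to zero keeps $u_1+e_u$ on the same saturated branch as $u_1$. It is therefore the solution of Eq.~\eqref{eq:error}, and it is admissible.
\end{remark}

\begin{remark}[The parameter condition]
Written out, Eq.~\eqref{eq:gain} is a threshold on the coupling:
\[
2g_e>3(|a|+|kf|)J^2+\big(2|b|+2|d|+|\rho|+|\rho|/q\big)J+|kh|.
\]
For a given $J$ it holds at large $g_e$, whatever the other parameters are. In contrast, $\MM\succ0$ requires $|s|<2$ and $q>\frac12$, so it fails for every $g_e$ and $J$ at the values $s=5.2$, $q=0.005$ simulated in~\cite{BY}. Our threshold is still conservative, and we make no claim about the coupling $g_e=0.62$ used there.
\end{remark}

\subsection{Practical stability of the linearized error}

The companion result, \cite[Theorem~3.6]{BY}, is a statement about $V=\frac12\|\ee\|^2$ itself, so here we must differentiate $V$. We include it for completeness. The proof combines the mixed-term estimate of~\cite{BY} with the case-free bound on the memristive term used in \cite[Theorem~4.2]{MY}.

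\begin{theorem}[Practical stability under arbitrary switching]\label{thm:practical}
Adopt convention \textup{(A)} and assume Eq.~\eqref{eq:J}. For $\varepsilon\in(0,2)$ put
\[
\alpha=\lambda_{\min}(\MM)-|2m-1|-\frac\varepsilon2,\qquad
C=\frac{2m^2}{\varepsilon}\max\{(J-1)^2,\,4,\,(J+1)^2\}.
\]
If $\alpha>0$, then every solution of Eq.~\eqref{eq:error} satisfies
\[
\dot V\le-2\alpha V+C,\qquad
V(t)\le\Big(V(0)-\frac C{2\alpha}\Big)e^{-2\alpha t}+\frac C{2\alpha},\qquad
\limsup_{t\to\infty}\|\ee(t)\|\le\sqrt{C/\alpha}.
\]
\end{theorem}

\begin{proof}
In $\dot V$, the coefficients of $e_xe_y$, $e_xe_z$, $e_xe_u$, $e_xe_\phi$ have moduli at most $1+2D$, $r|s|$, $1+2P$, $1+R$, respectively. Using $|e_xe_j|\le\frac12(e_x^2+e_j^2)$, Eq.~\eqref{eq:M}, and $|w|\le4m$, we find
\[
\dot V\le-\ee^{\mathsf T}\MM\ee+4m|e_u|
\le-\Big(\lambda_{\min}(\MM)-\frac\varepsilon2\Big)\|\ee\|^2+\frac{8m^2}{\varepsilon}
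\le-2\alpha V+C.
\]
Multiplying by $e^{2\alpha t}$ and integrating gives the other two bounds.
\end{proof}

\section{Examples and discussion}\label{sec:examples}

One family of equilibria shows that the restrictions in Theorem~\ref{thm:main} cannot be removed. Take
\begin{equation}\label{eq:params}
a=c=h=k=r=s=\rho=1,\quad b=3,\quad d=f=\tfrac14,\quad q=2,\quad I=-1,\quad g_e\ge8.
\end{equation}
With $J=1$ we have $\MM=\diag(2g_e-\frac{57}4,\frac14,\frac12,\frac14,1)\succ0$. Let $m=\frac12$, the standard value in~\cite{BY}. For any constants $u_1,u_2\in[-1,1]$, the states
\begin{equation}\label{eq:equil}
(x_i,y_i,z_i,u_i,\phi_i)=(0,1,x_r,u_i,0),\qquad i=1,2,
\end{equation}
form an equilibrium of Eq.~\eqref{eq:model}. Here $x_1=0$ and $w=u_2-u_1$, so the constant vector
\[
\ee=(0,0,0,u_2-u_1,0)^{\mathsf T}
\]
solves Eq.~\eqref{eq:error} under both conventions. It is also the exact difference between the two neurons.
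\begin{itemize}
\item For $(u_1,u_2)=(1,-1)$, the switching stays in Case~2 and $\|\ee\|\equiv2$. Thus Eq.~\eqref{eq:J}, $\MM\succ0$, and the switching hypothesis do not force $\ee\to0$. Under (A) the zero solution is admissible here, so the bound $|e_u(0)|<2$ is optimal.
\item For $(u_1,u_2)=(0,1)$, the switching stays in Case~3 and $\|\ee\|\equiv1$. Zero is not an admissible solution here, so that hypothesis cannot be omitted from Theorem~\ref{thm:main}.
\item For $(u_1,u_2)=(1,1-\delta)$ with small $\delta>0$, convention (A) gives non-admissible constant solutions arbitrarily close to an admissible zero solution. The switching hypothesis must therefore be imposed on the perturbed solution too.
\end{itemize}

The first example locates the faulty step in~\cite{BY}. Under (A) one always has $e_uw\ge0$, since $\sat$ is nondecreasing. In Case~2, for instance, $e_uw=+4m|e_u|$, whereas \cite[Eq.~(11)]{BY} uses $-4m|e_u|$. Cases~3 and~5 are affected in the same way. The later paper~\cite{MY} keeps the signed expression and treats these cases as only conditionally dissipative.

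Equation~\eqref{eq:iss} tells us exactly what remains true for arbitrary initial errors.

\begin{proposition}[Criterion for convergence]\label{prop:iff}
Assume Eqs.~\eqref{eq:J} and~\eqref{eq:gain}. Under either convention, every admissible solution is bounded, and it tends to zero if and only if $w(t)\to0$.
\end{proposition}

\begin{proof}
Boundedness and sufficiency follow from Eq.~\eqref{eq:iss}, whose derivation did not use the hypothesis on the fixed point. Conversely, let $\ee\to0$. For each fixed $\tau>0$, the fourth equation gives
\[
\int_t^{t+\tau}w=e_u(t+\tau)-e_u(t)+\int_t^{t+\tau}(e_u-e_x)\longrightarrow0\qquad(t\to\infty).
\]
Admissibility makes $\sat u_2$ constant, and $|\dot u_1|\le2J+2m$ by Eq.~\eqref{eq:model}. So $w$ is Lipschitz, with some constant $\Lambda$, and differs from its mean over $[t,t+\tau]$ by at most $\Lambda\tau$ on that interval. Hence $\limsup_{t\to\infty}|w|\le\Lambda\tau$ for every $\tau>0$.
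\end{proof}

Finally, convention (A) is needed in Theorem~\ref{thm:practical}. Keep Eq.~\eqref{eq:params} and $J=1$, and take $m=\frac35$ and $\varepsilon=\frac1{20}$, so that $\alpha=\frac1{40}>0$. Equation~\eqref{eq:equil} with $u_1=u_2=0$ is still an equilibrium. If $u_2\equiv0$ is prescribed, the system of~\cite{BY} stays in its Case~4, where it reads $\dot e_u=e_x+(2m-1)e_u$. It then has the unbounded solution $(0,0,0,e^{t/5},0)^{\mathsf T}$.

\section{Summary and conclusions}\label{sec:summary}

For the linearized error system of two coupled memristive HR neurons along a bounded reference trajectory, we obtained the following.

\smallskip\noindent
\textit{(i) Asymptotic stability from one scalar estimate.} Under the gain condition in Eq.~\eqref{eq:gain}, which is weaker than $\MM\succ0$, an admissible zero error is asymptotically stable among admissible solutions. The proof consists of variation of constants, one substitution, and continuity of the memristor states.

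\smallskip\noindent
\textit{(ii) The extent of the convergence claim.} The switching hypothesis does not give convergence from arbitrary initial errors, however strong the coupling. Under the gain condition, an admissible solution converges to zero exactly when the memristive term $w$ does.

\smallskip\noindent
\textit{(iii) Practical stability.} When $u_2=u_1+e_u$ and $\alpha>0$, the ultimate bound of~\cite{BY} holds with its original constants and with no restriction on the switching.

\smallskip
These results do not explain the convergence observed in~\cite{BY} at moderate coupling. That would presumably require estimates that average along the trajectory instead of using the uniform bound $J$.

\end{document}
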